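# Bounding the value of a trajectory for certifying invariant sets of invertible systems from conservative Lipschitz bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive invariant (PI) sets of an unmodeled system can be certified from sampled transitions and a Lipschitz bound. Pre-collected transitions usually come as trajectories, and this paper asks how many separately chosen samples one trajectory can replace. We consider invertible systems in dimension $n\ge2$ whose Jacobian determinant has magnitude at least $\mu^n>0$, and whose known Lipschitz bound $L\ge2$ is at least four times the true constant. For these systems the number is bounded. If $N$ trajectories of any length certify a compact, connected set with more than one point, then at most $224(28L/\mu)^nN$ well placed transitions certify a set between it and its convex hull. Moreover, $N$ is at least of order $(1-\mu)^{-(n-1)}$ as $\mu\to1$, and steady state data almost surely certify no such set. Examples show that this order is attained. They also show that one trajectory can replace arbitrarily many samples if the system is not invertible, or if $L$ may approach the true constant.

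## I. Introduction

A set of states is positive invariant (PI) if no trajectory leaves it. A PI set that lies inside the state constraints therefore proves safety over an infinite horizon. When a model is available, such sets are found by set iterations or from Lyapunov-like functions [1], [2].

Without a model, they can be estimated from sampled transitions [3]. Strong, Kashani, Danielson, and Bridgeman obtain deterministic guarantees by placing a ball around each sample and bounding its image with a Lipschitz constant [4]. Their algorithm in [5] accepts any pre-collected data set. For a $\lambda$-contractive set in $\mathbb R^n$, its sample bounds are of order $(L/(1-\lambda))^n$ on a grid, with an additional logarithmic factor for independent uniform samples.

Pre-collected data rarely have either form. They are logs of experiments, and extending an experiment is often much cheaper than starting a new one. Length is known to help when the system has known structure. One sufficiently rich trajectory determines a linear system [6], [7], and monotonicity allows safety certificates to be built from trajectories [8]. It is natural to ask whether a few long trajectories can also replace many samples when only a Lipschitz bound is known.

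We have not found this comparison in the literature. Safe sets are constructed from trajectories and Lipschitz bounds in [9], and [10] gives a number of trajectories that suffices to verify stability. Independent episodes are counted in [11], [12], where the guarantees are probabilistic. Lower bounds are known for estimating reachable sets from independent endpoints [13] and for the width of a reachable tube along a fixed plan [14]. These results do not limit what an arbitrarily long trajectory can contribute to a deterministic proof of invariance.

We give such a limit for invertible systems with $n\ge2$, a Jacobian determinant bounded away from zero, and a Lipschitz bound $L\ge2$ that is conservative by a factor of four. For certifying a connected set within convex constraints, each trajectory is worth a bounded number of well placed samples (Theorem 1). The bound does not depend on the length of the trajectory, the shape of the set, or the margin by which it is invariant. Under the same assumptions, a system that loses volume slowly needs many trajectories, whichever synthesis algorithm is used (Theorem 2). Length can still make up for not knowing where to sample. For scaled isometries, random initial states attain the lower bound up to a logarithm (Theorem 3 and Section V-A).

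The proof begins with the classical observation that a trajectory visits the layer between a PI set and its successor set at most once. This alone is not enough, because the layer may be so thin that samples just beyond it serve equally well. The main step shows that, for an invertible system, a fixed fraction of the boundary has a thick layer. Section V shows that the bound fails if invertibility, or all conservatism in $L$, is dropped.

### Notation and Preliminaries

Fix $n\ge2$ and any norm on $\mathbb R^n$. The closed ball of radius $r$ about $x$ is $B_r(x)$, and volume is normalized so that $\operatorname{vol}(B_r(x))=r^n$. The *depth* of $y$ in a compact set $\mathcal S$ is $h_{\mathcal S}(y)=\operatorname{dist}(y,\mathbb R^n\setminus\mathcal S)$. Depth is 1-Lipschitz. For $y\in\mathcal S$, we have $B_r(y)\subseteq\mathcal S$ exactly when $r\le h_{\mathcal S}(y)$.

A *continuum* is a compact, connected set with more than one point. A *C-set* $\mathcal C$ is a compact, convex set with the origin in its interior. Its Minkowski function $\psi(x)=\inf\{t\ge0\mid x\in t\mathcal C\}$ is Lipschitz with constant $\bar u=\max_{\|u\|\le1}\psi(u)$.

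We use the following standard facts.

- Spheres in $\mathbb R^n$ are connected. A connected set that meets both $\mathcal A$ and its complement meets $\partial\mathcal A$.
- If $T:\mathbb R^n\to\mathbb R^n$ is continuous and injective, then $\partial T(\mathcal A)=T(\partial\mathcal A)$ for compact $\mathcal A$ (invariance of domain).
- If $T$ is also Lipschitz, then $\operatorname{vol}(T(\mathcal A))=\int_{\mathcal A}|\det DT|$ (area formula).
- The Minkowski sum of nonempty compact sets satisfies $\operatorname{vol}(\mathcal A\oplus\mathcal B)^{1/n}\ge\operatorname{vol}(\mathcal A)^{1/n}+\operatorname{vol}(\mathcal B)^{1/n}$ (Brunn–Minkowski inequality).

## II. Problem Statement

We study the unmodeled system
$$x^+=T(x),\qquad T:\mathbb R^n\to\mathbb R^n,\tag{1}$$
with a compact, convex constraint set $\mathcal X$ and a known Lipschitz bound $L$. Throughout, invertible means injective.

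**Assumption 1.** $T$ is injective and $K$-Lipschitz for some $K\ge1/2$, and $L\ge4K$.

**Assumption 2.** $|\det DT|\ge\mu^n$ almost everywhere, for some $\mu>0$.

For example, sampling a globally $\Lambda$-Lipschitz differential equation with period $\Delta$ gives an injective map with $K=e^{\Lambda\Delta}$ and $\mu=e^{-\Lambda\Delta}$. The assumptions describe the true system and are not supplied to the synthesis method, which knows only $L$ and the data. We write $\ell=L-K$.

A data set $\mathcal D=\{x_j,x_j^+\}_{j=1}^M$ is a nonempty, finite collection of pairs with $x_j^+=T(x_j)$. It *consists of $N$ trajectories* if its sampled states $x_j$ form a union of $N$ sets $\{x,T(x),\dots,T^k(x)\}$. The initial states and lengths are arbitrary. Let $d(x)=\min_j\|x-x_j\|$.

### A. Certified sets

A deterministic guarantee has to cover every system that could have produced the data, as in the data informativity framework [15].

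**Definition 1.** A map $F:\mathbb R^n\to\mathbb R^n$ is *consistent* if it is $L$-Lipschitz and $F(x_j)=x_j^+$ for all $j$. The data *certify* a compact set $\mathcal S$ if $F(\mathcal S)\subseteq\mathcal S$ for every consistent $F$.

Lower bounds for this notion apply to any method that proves invariance from $\mathcal D$ and $L$ alone. In the other direction we use the ball condition of [4], [5].

**Lemma 1** (after [4]). If radii $r_j\ge0$ satisfy $\bigcup_jB_{Lr_j}(x_j^+)\subseteq\mathcal S\subseteq\bigcup_jB_{r_j}(x_j)$, then $\mathcal D$ certifies the compact set $\mathcal S$.

*Proof.* A consistent map sends $B_{r_j}(x_j)$ into $B_{Lr_j}(x_j^+)$. ∎

### B. A necessary condition for certification

Perturbing $T$ away from the samples gives a converse. This device is standard, and a gap between the known and true constants is used in the same way in certified Lipschitz optimization [16].

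**Lemma 2.** Let $T$ be $K$-Lipschitz with $K<L$. If $\mathcal D$ certifies $\mathcal S$, then
$$B_{\ell d(x)}(T(x))\subseteq\mathcal S\quad\text{for all }x\in\mathcal S.\tag{2}$$
Under Assumption 1, every continuum that satisfies (2) has $T(\mathcal S)\subseteq\operatorname{int}\mathcal S$.

*Proof.* For $\|u\|\le1$, the map $x\mapsto T(x)+\ell d(x)u$ is consistent. This gives (2).

Now let a continuum satisfy (2), and suppose $h_{\mathcal S}(T(x))=0$ for some $x\in\mathcal S$. Then $d(x)=0$. A continuum has no isolated points, so some $y\in\mathcal S\setminus\{x\}$ has $x$ as its nearest sample. Hence $\ell\|y-x\|\le h_{\mathcal S}(T(y))\le K\|y-x\|$, which contradicts $\ell\ge3K$. ∎

## III. Geometry of Certified Sets

This section bounds the complexity of the boundary of a certified set by the number of trajectories. Assumption 1 holds throughout.

### A. Trapping sets

A certified set may have thin branches and holes. We remove these in turn. Call $\mathcal S$ *reduced* if it is a union of balls with centers in $T(\mathcal S)$.

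**Lemma 3.** Every continuum $\mathcal S$ that satisfies (2) contains a reduced continuum $\mathcal S'$ that satisfies (2). The set $\mathcal S'$ contains every ball in $\mathcal S$ that is centered at an equilibrium.

*Proof.* For $\mathcal A\subseteq\mathcal S$, let $G(\mathcal A)$ be the image of $\mathcal A\times B_1(0)$ under the continuous map $(x,u)\mapsto T(x)+h_{\mathcal S}(T(x))u$. Since $G(\mathcal S)\subseteq\mathcal S$, the sets $G^k(\mathcal S)$ are nested. They are nonempty, compact, and connected, and so is their intersection $\mathcal S'$.

Continuous images commute with nested intersections of compact sets, so $G(\mathcal S')=\mathcal S'$. Thus $\mathcal S'$ is reduced. It has interior points by Lemma 2, and it satisfies (2) because $\ell d(x)\le h_{\mathcal S}(T(x))$. An equilibrium $x^*\in\mathcal S$ lies in every $G^k(\mathcal S)$, so $\mathcal S'$ contains $G(\{x^*\})=B_{h_{\mathcal S}(x^*)}(x^*)$. ∎

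**Definition 2.** A *trapping set* is a continuum $\Omega$ with connected complement and $T(\Omega)\subseteq\operatorname{int}\Omega$. The *filling* of a continuum $\mathcal S$ is $\mathbb R^n\setminus\mathcal U$, where $\mathcal U$ is the unbounded component of $\mathbb R^n\setminus\mathcal S$.

**Lemma 4.** If a continuum $\mathcal S$ satisfies (2), then its filling $\Omega$ is a trapping set, and $\partial\Omega\subseteq\mathcal S\subseteq\Omega\subseteq\operatorname{conv}\mathcal S$.

*Proof.* Each component of $\mathbb R^n\setminus\mathcal S$ is open and has its boundary in $\mathcal S$. Hence $\Omega$ is closed and connected, and $\partial\Omega\subseteq\mathcal S$. A point outside $\operatorname{conv}\mathcal S$ lies on a ray that misses $\mathcal S$, so it belongs to $\mathcal U$.

By Lemma 2, $\partial T(\Omega)=T(\partial\Omega)\subseteq\operatorname{int}\mathcal S$. The closure $\overline{\mathcal U}$ therefore misses $\partial T(\Omega)$. Being connected and unbounded, it misses $T(\Omega)$. This says that $T(\Omega)\subseteq\operatorname{int}\Omega$. ∎

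### B. Boundary patches

Fix a trapping set $\Omega$, and write $h=h_\Omega$ and $\mathcal E=T(\Omega)$. For $x\in\partial\Omega$, define
$$\rho(x)=\frac{h(T(x))}{3K}.$$
This function is $\tfrac13$-Lipschitz and has a positive minimum. We think of $B_{\rho(x)}(x)$ as a patch of the boundary, sized by the margin of invariance at $x$.

**Definition 3.** A subset of $\partial\Omega$ is *$s$-separated* if $\|x-y\|>s(\rho(x)+\rho(y))$ for any two of its points. Let $P(s)$ be the largest size of such a set, and let $P=P(2)$. A point $x\in\partial\Omega$ is *clear* if $B_{\rho(x)}(x)\cap\mathcal E=\emptyset$. Let $P_c$ be the largest size of a 2-separated set of clear points.

The next lemma is the main step. It does not involve the data, and its constant does not depend on the dimension.

**Lemma 5.** Every trapping set has $P_c\ge1$ and $P\le8P_c$.

*Proof.* Suppose $x\in\partial\Omega$ is not clear. Since $x\notin\mathcal E$, the ball $B_{\rho(x)}(x)$ meets $\partial\mathcal E=T(\partial\Omega)$. Choose $x'\in\partial\Omega$ with $\|T(x')-x\|\le\rho(x)$. Because $h(x)=0$,
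$$3K\rho(x')=h(T(x'))\le\rho(x).\tag{3}$$
As $3K>1$, a minimizer of $\rho$ must be clear. Thus $P_c\ge1$.

The map $x\mapsto x'$ improves separation. If $x$ and $y$ are $s$-separated with $s\ge2$ and neither is clear, then (3) gives
$$K\|x'-y'\|\ge\|x-y\|-\rho(x)-\rho(y)>3K(s-1)\big(\rho(x')+\rho(y')\big).$$
Splitting an $s$-separated set into its clear and remaining points yields $P(s)\le P_c+P(3s-3)$. Applying this with $s=2,3,6,15$ gives
$$P\le4P_c+P(42).\tag{4}$$
If $P(42)=1$, then $P\le5P_c$ and the proof is complete.

Otherwise, let $x$ belong to a largest 42-separated set, and consider the sphere of radius $15\rho(x)$ about $x$. It meets $\Omega$, which is connected and contains both $x$ and a point farther than $42\rho(x)$ from $x$. It also meets $\mathbb R^n\setminus\Omega$, which is connected, unbounded, and has $x$ in its closure. The sphere therefore contains some $y\in\partial\Omega$, and $\rho(y)\le6\rho(x)$.

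Since $2(\rho(x)+\rho(y))\le14\rho(x)$, the balls $B_{2\rho(x)}(x)$ and $B_{2\rho(y)}(y)$ are disjoint. Both lie in $B_{42\rho(x)}(x)$, and these larger balls are disjoint for different $x$. Hence $P\ge2P(42)$, and (4) gives $P\le8P_c$. ∎

Every clear patch must be sampled, and a trajectory can place at most two samples in such patches.

**Lemma 6.** Let $\mathcal D$ consist of $N$ trajectories, let a continuum $\mathcal S$ satisfy (2), and let $\Omega$ be its filling. Then some sampled state lies in $\mathcal W=T^{-1}(\Omega)\setminus T(\Omega)$, and
$$P\le16N.\tag{5}$$
If $\mathcal S$ is reduced, then also
$$P\le16\,(15K/L)^nN.\tag{6}$$

*Proof.* If $x_k$ is the first state of a trajectory in $T^{-1}(\Omega)$, then $x_{k+2},x_{k+3},\ldots$ lie in $\mathcal E$. So $\mathcal W$ contains at most $2N$ sampled states.

Let $x$ be clear and write $\rho=\rho(x)$. The ball $B_\rho(x)$ misses $\mathcal E$, and it maps into $\Omega$ because $K\rho\le h(T(x))$. Thus $B_\rho(x)\subseteq\mathcal W$. Since $x\in\mathcal S$ and $h_{\mathcal S}\le h$, condition (2) gives $d(x)\le3K\rho/\ell\le\rho$. The ball therefore contains a sample. Such balls about 2-separated points are disjoint, so $P_c\le2N$. Lemma 5 now gives the first assertion and (5).

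For (6), it suffices to find $(L/(15K))^n$ samples in $B_\rho(x)$. This is already done if $L\le15K$, so let $L>15K$. As $\mathcal S$ is reduced, $B_{\|x-y\|}(y)\subseteq\mathcal S$ for some $y\in T(\mathcal S)\subseteq\mathcal E$. As $x$ is clear, $\|x-y\|>\rho$. Let $z$ lie on the segment from $x$ to $y$, at distance $\rho/4$ from $x$. Then $B_{\rho/4}(z)\subseteq\mathcal S\cap B_{\rho/2}(x)$, and every $w\in B_{\rho/4}(z)$ satisfies
$$d(w)\le\frac{h(T(w))}{\ell}\le\frac{7K\rho}{2\ell}\le\frac\rho4.$$
So $B_{\rho/4}(z)$ is covered by balls of radius $7K\rho/(2\ell)$ about samples in $B_\rho(x)$. Comparing volumes, there are at least $(\ell/(14K))^n\ge(L/(15K))^n$ of them. ∎

## IV. Sample Bounds

Lemma 6 concerns only the boundary, and long trajectories might still be of great use in the interior. We first rule this out, and then state the bounds.

### A. Set coverage

Let $\Omega$ be a trapping set. A *cell* with center $z$ and size $u>0$ is the set $\{y\in B_{12u}(z)\mid h(y)\ge u\}$. Depths in $\mathcal E$ may range over arbitrarily many scales, but the number of cells needed does not depend on that range. The proof uses the farthest point ordering [17], as do constructions of net trees of linear size [18].

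**Lemma 7.** Under Assumption 1, $\mathcal E$ is covered by at most $14P$ cells.

*Proof.* Let $\mathcal A$ be a largest 2-separated set and let $\mathcal Z=T(\mathcal A)$. Each $x\in\partial\Omega$ has some $a\in\mathcal A$ with
$$\|x-a\|\le2(\rho(x)+\rho(a))\le4\min\{\rho(x),\rho(a)\}+\tfrac23\|x-a\|.$$
Hence $\|x-a\|\le12\min\{\rho(x),\rho(a)\}$. Applying $T$, each $v\in\partial\mathcal E$ has some $z\in\mathcal Z$ with
$$\|v-z\|\le4\min\{h(v),h(z)\}.\tag{7}$$
In particular, $h(v)$ and $h(z)$ differ by a factor of at most five.

Order $\mathcal Z$ by repeatedly selecting a point farthest from those already selected. Let $\iota(z)$ be the distance from $z$ to its predecessors, with $\iota=\infty$ for the first point. For every $\epsilon>0$, each point of $\mathcal Z$ is within $\epsilon$ of a point with $\iota>\epsilon$.

Fix $y\in\mathcal E$ and let $t=h(y)>0$. We claim that some $z\in\mathcal Z$ and $\sigma\in\{h(z),\iota(z)\}$ satisfy
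$$\|y-z\|\le6t,\qquad t/20\le\sigma\le5t.\tag{8}$$

Choose $x\in\partial\Omega$ with $\|x-y\|=t$. The segment from $x$ to $y$ contains some $v_1\in\partial\mathcal E$, and $h(v_1)=\|v_1-x\|$. The sphere of radius $t$ about $x$ contains $y$ and meets $\mathbb R^n\setminus\Omega$, so it contains some $v_2\in\partial\mathcal E$. The points $y,v_1,v_2$ lie in $B_t(x)$, so their depths are at most $t$ and their mutual distances are at most $2t$.

Choose $z_i$ for $v_i$ by (7). Then $\|y-z_i\|\le6t$ and $h(z_i)\le5t$. If either $h(z_i)\ge t/20$, the claim holds.

Otherwise, $\|v_i-z_i\|<t/5$ and $\|v_1-x\|<t/4$, so $\|v_1-v_2\|>3t/4$. Choose $w_i\in\mathcal Z$ within $t/20$ of $z_i$ with $\iota(w_i)>t/20$. Then $\|w_i-v_i\|<t/4$, and so $0<\|w_1-w_2\|<5t/2$. The later of $w_1,w_2$ in the ordering has $t/20<\iota<5t/2$ and lies within $9t/4$ of $y$. This proves (8).

Finally, $t\in[\sigma/5,20\sigma]$, so $u\le t\le2u$ for some $u=2^k\sigma/5$ with $k\in\{0,\dots,6\}$. Then $y$ lies in the cell with center $z$ and size $u$. There are $P$ choices of $z$, at most two of $\sigma$, and seven of $k$. ∎

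Algorithm 1 collects one-step samples for a given trapping set. Lemma 7 bounds how many it takes.

> **Algorithm 1: Sample a trapping set**
>
> **Require:** $\Omega$, $L$
>
> 1. Select any $p_j\in\Omega\setminus\bigcup_{i<j}B_{r_i}(p_i)$.
> 2. Sample $T(p_j)$ and set $r_j=h(T(p_j))/L$.
> 3. Repeat until $\Omega$ is covered, and return the pairs $\{p_j,T(p_j)\}$.

**Lemma 8.** Under Assumptions 1 and 2, Algorithm 1 returns at most $14(28L/\mu)^nP$ pairs, and they certify $\Omega$.

*Proof.* For $i<j$, we have $r_i<\|p_i-p_j\|$ and $r_j\le r_i+\frac14\|p_i-p_j\|$. Thus $r_i+r_j<\frac94\|p_i-p_j\|$, and the balls $B_{4r_j/9}(p_j)$ are disjoint.

Consider the indices for which $T(p_j)$ lies in a given cell with center $z$ and size $u$. These have $r_j\ge u/L$, so the sets $T(B_{4u/(9L)}(p_j))$ are disjoint. Each has volume at least $(4\mu u/(9L))^n$ and lies in $B_{12u+u/9}(z)$. There are therefore at most $(109L/(4\mu))^n\le(28L/\mu)^n$ such indices. Lemma 7 gives the count, and Lemma 1 applies at termination. ∎

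### B. Trajectory bounds

Combining Lemmas 6 and 8 gives the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $N$ trajectories of any length certify a compact set $\mathcal S\subseteq\mathcal X$.

(a) If $\mathcal S$ is a continuum, then some $\Omega$ with $\mathcal S\subseteq\Omega\subseteq\operatorname{conv}\mathcal S\subseteq\mathcal X$ is certified by a data set of size
$$M\le224\,(28L/\mu)^n\,N.\tag{9}$$

(b) If $\mathcal S$, connected or not, contains a ball $\mathcal B$ of positive radius centered at an equilibrium, then some $\Omega$ with $\mathcal B\subseteq\Omega\subseteq\mathcal X$ is certified by a data set of size
$$M\le224\,(420K/\mu)^n\,N.\tag{10}$$

(c) If $\mathcal S$ is a continuum with connected complement, then a subset of the recorded pairs, of size satisfying (9), certifies $\mathcal S$ for the Lipschitz bound $L/4$.

*Proof.* (a) By Lemma 2, $\mathcal S$ satisfies (2). Take its filling from Lemma 4, and combine (5) with Lemma 8.

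(b) Let $\mathcal S_0$ be the component of $\mathcal S$ that contains $\mathcal B$. The union of the balls $B_{\ell d(x)}(T(x))$ over $x\in\mathcal S_0$ is connected, lies in $\mathcal S$, and contains the equilibrium. It therefore lies in $\mathcal S_0$, so $\mathcal S_0$ satisfies (2). Lemma 3 gives a reduced continuum containing $\mathcal B$. Take its filling, and combine (6) with Lemma 8.

(c) Here $\mathcal S$ is its own filling. For each $p_j$ from Algorithm 1, keep a recorded state $q_j$ nearest to it. By (2), $\|p_j-q_j\|\le Lr_j/\ell\le\frac43r_j$. Let $F$ be $(L/4)$-Lipschitz and agree with $T$ at every $q_j$. For $x\in B_{r_j}(p_j)$,
$$\|F(x)-T(p_j)\|\le\tfrac L4\|x-q_j\|+K\|q_j-p_j\|\le\tfrac{11}{12}Lr_j\le h(T(p_j)).$$
These balls cover $\mathcal S$, so $F(\mathcal S)\subseteq\mathcal S$. ∎

A single pair is itself a trajectory. By (b), the least number of trajectories and the least number of pairs that certify a set between $\mathcal B$ and $\mathcal X$ agree up to a factor depending only on $n$ and $K/\mu$. This compares the sizes of certificates. It does not say how to find $\Omega$.

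Lemma 6 also identifies the data that are indispensable. Call $x$ *recurrent* if $T^{k_i}(x)\to x$ for some sequence $k_i\to\infty$.

**Corollary 1.** Under Assumption 1, a data set whose sampled states are all recurrent certifies no continuum. In particular, trajectories whose initial states are drawn from an invariant Borel probability measure almost surely certify no continuum.

*Proof.* If a continuum is certified, Lemmas 2 and 6 give a sampled state $x\in\mathcal W$. For $k\ge2$, the iterates $T^k(x)$ lie in the closed set $\mathcal E$, which does not contain $x$. So $x$ is not recurrent. The second statement follows from the Poincaré recurrence theorem, since iterates of a recurrent state are recurrent. ∎

The next bound is explicit and holds for a certified continuum of any size.

**Theorem 2.** Let Assumptions 1 and 2 hold. If $N$ trajectories of any length certify a continuum, then $\mu<1$ and
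$$N\ge\frac1{224}\Big(\frac{\mu L}{180K}\Big)^n(1-\mu^2)^{-(n-1)}.\tag{11}$$

*Proof.* Lemmas 2–4, 6, and 7 give a trapping set $\Omega$ for which $\mathcal E$ is covered by $V\le224(15K/L)^nN$ cells. Let $v=\operatorname{vol}(\Omega)>0$. Since $\mathcal E$ is a compact subset of $\operatorname{int}\Omega$, we have $\mu^nv\le\operatorname{vol}(\mathcal E)<v$. Thus $\mu<1$.

Let $\theta=1-\mu^2$, $t=\theta v^{1/n}$, and $\Omega_t=\{y\mid h(y)\ge t\}$. Because $\Omega_t\oplus B_t(0)\subseteq\Omega$, the Brunn–Minkowski inequality gives $\operatorname{vol}(\Omega_t)\le\mu^{2n}v$. A cell that meets $\mathcal E\setminus\Omega_t$ has size less than $t$. Therefore
$$\mu^nv\le\operatorname{vol}(\mathcal E)\le\mu^{2n}v+V(12\theta)^nv.$$
Since $1-\mu^n\ge\theta$, it follows that $V\ge(\mu/12)^n\theta^{1-n}$. Comparing the two bounds on $V$ gives (11). ∎

Length remains useful when the initial states cannot be chosen. The following bound adapts the random covering argument of [3], [5], using the fact that a trajectory has many chances to visit a given ball.

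**Theorem 3.** Let $T$ be injective and $L$-Lipschitz with $L\ge1$. Let $\mathcal C\subseteq\mathcal X$ be a C-set on which $|\det DT|\le1$ almost everywhere and
$$\alpha\psi(x)\le\psi(T(x))\le\lambda\psi(x),\qquad0<\alpha\le\lambda<1.$$
Set $Q=\operatorname{vol}(\mathcal X)\big(32L\bar u/(1-\lambda)\big)^n$. Draw $N$ initial states independently and uniformly from $\mathcal X$, and record $H=\lceil3/(8(1-\alpha))\rceil$ transitions from each. If $0<\delta<1$ and
$$N\ge(1-\alpha)\,Q\log(2Q/\delta),$$
then the data certify $\frac12\mathcal C$ with probability at least $1-\delta$.

*Proof.* Let $\tau=(1-\lambda)/(8L\bar u)$ and $\tau'=1/(16L\bar u)$. Cover $\{\frac14\le\psi\le\frac12\}$ by *outer* balls of radius $\tau$, centered at a maximal subset with mutual distances greater than $\tau$. Cover $\{\psi\le\frac14\}$ in the same way by *inner* balls of radius $\tau'$. All these balls lie in $\frac58\mathcal C$. Comparing volumes at half the radius shows that each family has at most $Q$ members.

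Suppose every ball contains a sample, and let $F$ be consistent. Then $\|F(x)-T(x)\|\le2Ld(x)$. On the outer region, $\psi(F(x))\le\lambda/2+4L\tau\bar u=\frac12$. On the inner region, $\psi(F(x))\le\frac14+4L\tau'\bar u=\frac12$. So $\frac12\mathcal C$ is certified.

It remains to show that one trajectory samples any given ball with probability at least $p=1/((1-\alpha)Q)$. The failure probability is then at most $2Qe^{-Np}\le\delta$. For an inner ball the initial state suffices, since $(\tau')^n/\operatorname{vol}(\mathcal X)=2^n/((1-\lambda)^nQ)\ge p$.

For $0<t\le1$, the connected set $\{\psi<\alpha t\}$ contains $T(0)=0$ and misses $\partial T(t\mathcal C)=T(\partial(t\mathcal C))$. Hence $T(t\mathcal C)\supseteq\alpha t\mathcal C$, and $T^k(\mathcal C)\supseteq\alpha^k\mathcal C\supseteq\frac58\mathcal C$ for $0\le k<H$. For an outer ball $B_\tau(z)$, each of the $H$ sets $\{x\in\mathcal C\mid T^k(x)\in B_\tau(z)\}$ thus maps onto the ball and has volume at least $\tau^n$.

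These sets are disjoint. Indeed, $\psi(z)\ge\frac14$ gives $\lambda(\psi(z)+\tau\bar u)<\psi(z)-\tau\bar u$, so no trajectory returns to the ball. The probability of sampling it is therefore at least $H\tau^n/\operatorname{vol}(\mathcal X)=4^nH/Q\ge p$. ∎

## V. Examples

The first example shows that (11) has the right order. The other two test the two parts of Assumption 1.

### A. Lightly damped linear system

Let $T=\lambda U$, where $U$ is a linear isometry and $\frac12\le\lambda<1$. Let $\mathcal X=B_1(0)$ and $L\ge4$. Then $K=\mu=\lambda$, and $\mathcal X$ is a trapping set with $\rho=(1-\lambda)/(3\lambda)$. Comparing volumes gives
$$P\le\frac{(1+2\rho)^n-(1-2\rho)^n}{(2\rho)^n}.$$
By Lemma 8 and Theorem 2, the least number of pairs and the least number of trajectories that certify a continuum in $\mathcal X$ are both
$$\Theta\big(L^n(1-\lambda)^{-(n-1)}\big),$$
with constants depending only on $n$. Theorem 3 with $\alpha=\lambda$ attains this order up to a logarithm from uniformly random initial states. For the max norm, the bounds of [5] call for at least order $L^n(1-\lambda)^{-n}$ separately sampled states.

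### B. Linear system with a nearly exact Lipschitz bound

The condition $L\ge4K$ in Theorem 1(a) and (b) cannot be weakened to $L>K$. Identify the Euclidean plane with $\mathbb C$. For an integer $m>25$, let
$$T(x)=\lambda e^{2\pi i/m}x,\qquad K=\mu=\lambda=1-m^{-2},\qquad\ell=\frac1{25m},\qquad\mathcal X=B_1(0).$$
Note that $L=\lambda+\ell>1$.

**Proposition 1.** For this system, one trajectory certifies $\mathcal X$, while every data set that certifies $\mathcal X$ has at least $m/25$ pairs.

*Proof.* If $\mathcal X$ is certified, then (2) gives $d\le25/m$ on the unit circle. Projecting onto a diameter gives $M\ge m/25$.

The trajectory from $1$ lies on $m$ equally spaced rays, with radial gaps at most $1-\lambda^m\le1/m$. A long enough piece of it therefore has $d\le\eta=5/m$ on $\mathcal X$.

Fix $x\in\mathcal X$ and let $q=(1-\eta)x$. For each unit vector $u$, a sample $y\in B_\eta(q+\eta u)$ exists and satisfies $\langle y-q,u\rangle\ge0$. Hence $q=\sum_jw_jx_j$ is a convex combination of samples in $B_{2\eta}(q)$. Let $s=\sum_jw_j\|x_j-q\|^2\le4\eta^2$.

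For a consistent $F$, averaging $\|F(x)-T(x_j)\|^2\le L^2\|x-x_j\|^2$ with weights $w_j$ gives
$$\|F(x)-T(q)\|^2\le L^2\|x-q\|^2+(L^2-\lambda^2)s\le(L+4\ell)^2\eta^2.$$
Thus $\|F(x)\|\le\lambda(1-\eta)+(L+4\ell)\eta=\lambda+5\ell\eta=1$. ∎

### C. Noninvertible nonlinear system

Let $f:\mathbb R\to[-1,1]$ have period one, with $f(s)=4s$ on $[-\frac14,\frac14]$ and $f(s)=2-4s$ on $[\frac14,\frac34]$. Note that $f(0)=f(\pm1)=0$. In the max norm, let
$$T(x)=(f(x_1),\dots,f(x_n)),\qquad K=\mu=4,\qquad L=16,\qquad\mathcal X=B_{1+\beta}(0),$$
where $\beta>0$. Assumptions 1 and 2 hold except for injectivity. Write $\mathcal B=B_1(0)$.

**Proposition 2.** For this system, one trajectory certifies a continuum between $\mathcal B$ and $\mathcal X$. Every data set that certifies a set between $\mathcal B$ and $\mathcal X$ has at least $(12/\beta)^{n-1}$ pairs.

*Proof.* Points of $\mathcal B$ with first coordinate $\frac14$ have successors at depth at most $\beta$ in $\mathcal X$. By (2), $d\le\beta/12$ on this $(n-1)$-dimensional cube, which gives the lower bound.

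The map $f$ sends an interval with two turning points onto $[-1,1]$, and at least doubles the length of any other interval. So every nondegenerate box is mapped onto $\mathcal B$ by some iterate of $T$. Choosing preimages successively gives one trajectory that visits any finite list of such boxes in $\mathcal B$. We may thus arrange $d\le\epsilon$ on $\mathcal B$, where $\epsilon>0$ is so small that
$$\bar e=24^{n+1}\epsilon\le\min\{\beta,4^{-n-1}\}.$$

Call $y_0,y_1,\ldots$ a *chain* if $y_0\in\mathcal B$ and $\|y_{k+1}-T(y_k)\|\le20d(y_k)$. Let $\mathcal S$ be the closure of the set of all points on chains. That set is the union of $\mathcal B$ and balls centered in $\mathcal B$, so $\mathcal S$ is connected. Every consistent $F$ has $\|F(y)-T(y)\|\le20d(y)$, so $F(\mathcal S)\subseteq\mathcal S$. It remains to show $\mathcal S\subseteq\mathcal X$.

The errors $e_k=\|y_k-T^k(y_0)\|$ satisfy $e_{k+1}\le20(\epsilon+e_k)+4e_k$. Hence $e_k\le\bar e$ for $k\le n+1$. Suppose $y_1,\dots,y_{n+1}$ all lie outside $\mathcal B$. Then some coordinate exceeds one in magnitude at two times $k<k'\le n+1$. That coordinate of $T^k(y_0)$ is within $\bar e$ of $\pm1$. Since $f^{k'-k}(\pm1)=0$, the same coordinate of $y_{k'}$ has magnitude at most $4^n\bar e+\bar e<1$, a contradiction.

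Every chain therefore returns to $\mathcal B$ within $n+1$ steps, and stays within $\beta$ of $\mathcal B$ until it does. Repeating the argument from each return gives $\mathcal S\subseteq\mathcal X$. ∎

Here $T$ folds the boundary of $\mathcal B$ into its interior, so the identity $\partial T(\Omega)=T(\partial\Omega)$ behind Lemma 5 is no longer available.

## VI. Conclusions

We compared trajectories with one-step samples as evidence for invariance. For invertible systems satisfying Assumptions 1 and 2, a trajectory of any length is worth a bounded number of well placed samples when certifying a connected set within convex constraints. For these systems, transient data are necessary, and weak dissipation forces many separate experiments. The constants are exponential in the dimension and have not been optimized. Invertibility and some conservatism in the Lipschitz bound are both needed. We do not know whether the factor four can be replaced by every fixed factor greater than one, or whether the bounds persist when invertibility is itself supplied as prior knowledge.

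## References

[1] E. G. Gilbert and K. T. Tan, "Linear systems with state and control constraints: The theory and application of maximal output admissible sets," *IEEE Trans. Autom. Control*, vol. 36, no. 9, pp. 1008–1020, 1991.

[2] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Springer, 2015.

[3] M. Korda, "Computing controlled invariant sets from data using convex optimization," *SIAM J. Control Optim.*, vol. 58, no. 5, pp. 2871–2899, 2020.

[4] A. K. Strong, A. Kashani, C. Danielson, and L. J. Bridgeman, "Data driven synthesis of invariant sets for unmodeled Lipschitz dynamical systems using a tree data structure," in *Amer. Control Conf.*, 2025, pp. 2566–2571.

[5] A. K. Strong, A. Kashani, C. Danielson, and L. Bridgeman, "Synthesizing provably invariant sets via stochastically sampled data," arXiv:2511.19421, 2025.

[6] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, no. 4, pp. 325–329, 2005.

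[7] A. A. Ahmadi, A. Chaudhry, V. Sindhwani, and S. Tu, "Safely learning dynamical systems," arXiv:2305.12284, 2023.

[8] F. Galarza-Jimenez, M. Zamani, and S. Jafarpour, "Trajectory-based safety of monotone systems: Verification and control synthesis," arXiv:2605.16660, 2026.

[9] J. J. Choi, C. A. Strong, K. Sreenath, N. Cho, and C. J. Tomlin, "Data-driven Hamiltonian for direct construction of safe set from trajectory data," arXiv:2504.03233, 2025.

[10] R. Siegelmann, F. Paganini, and E. Mallada, "Stability analysis and data-driven verification via recurrent Lyapunov functions," arXiv:2608.26447, 2026.

[11] N. M. Boffi, S. Tu, N. Matni, J.-J. Slotine, and V. Sindhwani, "Learning stability certificates from data," in *Conf. Robot Learning*, 2020.

[12] A. Koochakzadeh and J. G. Makin, "Sharp sample complexity for Lyapunov-based control of unknown systems," arXiv:2612.00518, 2026.

[13] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "Fundamental limits of sampling-based reachability: Geometry and flow distortion," arXiv:2610.40473, 2026.

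[14] Y. Huang, Z. Zhang, A. Hafez, W. Wu, P. Xie, Z. Zeng, and A. Alanwar, "Certifying plans under model mismatch: A trilemma for reachability from scarce data," arXiv:2608.02453, 2026.

[15] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, no. 11, pp. 4753–4768, 2020.

[16] F. Bachoc, T. Cesari, and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," in *Adv. Neural Inf. Process. Syst.*, 2021.

[17] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theor. Comput. Sci.*, vol. 38, pp. 293–306, 1985.

[18] S. Har-Peled and M. Mendel, "Fast construction of nets in low-dimensional metrics and their applications," *SIAM J. Comput.*, vol. 35, no. 5, pp. 1148–1184, 2006.
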